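# Sharp ratios of duality gaps in multistage integer programs with triangular dynamics and equidistributed noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dentcheva and Römisch showed that the duality gap of scenario decomposition does not exceed that of nodal decomposition. We determine the best factor in this inequality for programs with integer decisions, unit triangular linear dynamics, and costs attached to the outputs of the dynamics. Suppose that the costs are separable, convex and coercive, and that the noise is conditionally uniform modulo one. Suppose also that the largest rounding loss of each component is integrable and at most $\kappa$ times that of any component of the same or an earlier stage. Then the scenario gap is at most $(1+\kappa^2)/(1+\kappa)^2$ times the nodal gap, for every horizon. In particular, the gap is at least halved when $\kappa=1$. The factor is best possible for every $\kappa$. Other distributions, including finite scenario trees, are covered with an additive term proportional to their discrepancy. For uniform noise and a fixed coercive stage cost that is continuous on a sufficiently large convex domain, we compute the worst-case ratio exactly.

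**Key words:** Stochastic programming, integer programming, Lagrangian relaxation, duality gap, decomposition, equidistribution

**2020 MSC:** 90C15, 90C11

## 1 Introduction

A multistage stochastic program describes decisions that alternate with observations of a random process. Let $(\Omega,\mathcal F,\mathbb P)$ be a probability space. The information at the stages $t=1,\dots,T$ is given by complete $\sigma$-algebras $\mathcal F_0\subseteq\mathcal F_1\subseteq\dots\subseteq\mathcal F_T=\mathcal F$, where $\mathcal F_0$ is trivial. For square integrable decisions $x_t$ we consider the problem

$$\min_x\ \mathbb E\sum_{t=1}^T f_t(x_t)\tag{1}$$

$$\text{subject to}\quad \sum_{\tau=1}^tA_{t\tau}x_\tau\ge b_t,\qquad x_t\in X_t,\qquad t=1,\dots,T,\tag{2}$$

$$x_t=\mathbb E[x_t\mid\mathcal F_t],\qquad t=1,\dots,T.\tag{3}$$

The data of stage $t$ are $\mathcal F_t$-measurable, the matrices $A_{t\tau}$ are bounded, and $b_t\in L_2$. The sets $X_t$ need not be convex. We put $f_t=+\infty$ outside $X_t$. We assume that $f_t$ is jointly measurable, lower semicontinuous in $x_t$, and bounded below by $-\alpha-\beta|x_t|$ with $\alpha\in L_1$, $\beta\in L_2$. The pointwise infima used below are then measurable [15, Chapter 14]. A process satisfying (2) and (3) almost surely is called a *policy*. The optimal value $V$ is assumed to be finite.

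Two Lagrangian relaxations of this problem are standard. Scenario decomposition relaxes the nonanticipativity condition (3), see [3]. Nodal decomposition relaxes the dynamic inequalities in (2), see [17]. Denote their duality gaps by $\Delta^{na}$ and $\Delta^d$. The main theorem of Dentcheva and Römisch [7, Theorem 4.1] states that

$$\Delta^{na}\le\Delta^d\tag{4}$$

for finite $\Omega$ and compact $X_t$, under a relative interior condition. Daryalal, Bodur and Luedtke [6] extended (4) to multipliers restricted by compatible decision rules. Neither result says what part of the nodal gap is closed. Cifuentes, Dey and Xu [5] bound decomposable duals of packing and covering problems in terms of the optimal value. Their paper and that of Zhang and Jiang [19] also obtain exact duals by changing the relaxation. Dey, Molinaro and Xu [8] estimate the integrality gap of random two-stage packing problems. We are not aware of an earlier sharp bound below one for the ratio $\Delta^{na}/\Delta^d$.

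No such bound holds for all problems (1)–(3), as Example 5.5 shows. In that generality we only extend (4) to arbitrary probability spaces, without compactness or a constraint qualification (Section 3). Our quantitative results concern the integer programs with triangular dynamics described in Section 2. The main result, in Section 4, assumes separable convex costs whose rounding losses grow by at most a factor $\kappa$. For noise that is conditionally uniform modulo one, it replaces (4) by

$$\Delta^{na}\le\frac{1+\kappa^2}{(1+\kappa)^2}\,\Delta^d .$$

For other distributions an explicit error term appears. Section 5 finds the exact worst-case ratio for a fixed stage cost and uniform noise, and shows that the factor above cannot be lowered. Section 6 treats time-invariant linear systems with one integer input and quadratic state costs.

Several tools are borrowed. Lemma 3.1 combines the first moment method for branching random walks [13] with the varying temperatures used in exponential weighting [4]. The transfer of multipliers in Proposition 3.3 follows the idea of [10]; see also [2, 6]. Successive rounding is Babai's procedure [1]. The comparison of rounding with a volume bound, and the resulting constant $\pi e/6$, are classical in quantization theory [9]. So are random lattices and dithering [18]. Lemma 5.2 is the usual tilting argument of large deviations [11], and Lemma 5.3 uses the collision argument of [12]. Dispersed right-hand sides were used for convex approximation of integer recourse in [16]. For convex analysis we refer to [14].

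## 2 Formulation of multistage problems with triangular integer dynamics

Let $x_t=(z_t,y_t)$ consist of an integer decision and an output, both of dimension $d$. We study

$$\min\ \mathbb E\sum_{t=1}^Tc_t(y_t)\quad\text{subject to}\quad y_t=z_t+\sum_{\tau<t}K_{t\tau}z_\tau-\xi_t,\quad z_t\in\mathbb Z^d,\quad\text{and (3)}.\tag{5}$$

Here $\xi_t\in L_2$ is $\mathcal F_t$-measurable and the matrices $K_{t\tau}$ are bounded. The costs take values in $[0,\infty]$ and are normalized by $c_t(0)=0$. Infinite values express constraints on the outputs. Writing each equation as two inequalities makes (5) an instance of (1)–(3).

We abbreviate the dynamics as $y=Kz-\xi$, where $K$ is unit lower triangular. For example, $z_t$ may count new units of capacity, $K_{t\tau}$ may describe their later yields, and $y_t$ may be the surplus over the demand $\xi_t$.

Fix $\sigma$-algebras $\mathcal G_t$ with $\mathcal F_{t-1}\subseteq\mathcal G_t\subseteq\mathcal F_t$ such that $c_t$ and $K_{t\tau}$ are $\mathcal G_t$-measurable. If these data are deterministic, one can take $\mathcal G_t=\mathcal F_{t-1}$. Put $\mathcal G_{ti}=\mathcal G_t\vee\sigma(\xi_{t1},\dots,\xi_{t,i-1})$.

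**Definition 2.1** *The discrepancy of a probability law $P$ on $\mathbb R$ is the supremum of $\big|P(J+\mathbb Z)-|J|\big|$ over all intervals $J$ of length $|J|\le1$. The noise has discrepancy at most $\delta$ if this holds almost surely for the conditional law of each $\xi_{ti}$ given $\mathcal G_{ti}$. It is equidistributed if $\delta=0$.*

Thus, equidistribution means that $\xi_t$ is uniform modulo $\mathbb Z^d$ given $\mathcal G_t$. Independence of the stages is not required, and every process has discrepancy at most one.

The uniform law on $L$ points with spacing $1/L$ has discrepancy $1/L$. This gives finite scenario trees with small positive $\delta$. A normal law with standard deviation $\sigma$ has discrepancy at most $2\sum_{k\ge1}e^{-2\pi^2k^2\sigma^2}$, by the Fourier series of its density modulo one. This number is below $10^{-8}$ for $\sigma\ge1$.

## 3 Lagrangian relaxation approaches and estimates of their optimal values

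We begin with a lower estimate for the best integer trajectory in hindsight. Write $z^t=(z_1,\dots,z_t)$.

**Lemma 3.1** *For $z^t\in\mathbb Z^{dt}$ let $r_t(z^t)\in[0,\infty]$ be $\mathcal F_t$-measurable, and let $I=\inf_z\sum_tr_t(z^t)$ be integrable. Let $\theta_t$ and $\ell_t$ be integrable and $\mathcal G_t$-measurable, with $\theta_1\ge\dots\ge\theta_T>0$. If*

$$\mathbb E\Big[\sum_{z_t\in\mathbb Z^d}e^{-r_t(z^{t-1},z_t)/\theta_t}\,\Big|\,\mathcal G_t\Big]\le e^{-\ell_t/\theta_t}\quad\text{for all }t\text{ and }z^{t-1},\tag{6}$$

*then $\mathbb E I\ge\sum_t\mathbb E\ell_t$.*

**Proof:** Define $S_0\equiv0$ and

$$S_t(\theta)=-\theta\log\sum_{z^t}e^{-(r_1+\dots+r_t)/\theta}.$$

We have $S_t(\theta)\le I$. Moreover, $S_t$ is nonincreasing in $\theta$, because $(\sum_jv_j^p)^{1/p}$ is nonincreasing in $p>0$ for $v_j\ge0$.

We show by induction that $S_t(\theta_t)$ is integrable with mean at least $\sum_{\tau\le t}\mathbb E\ell_\tau$. Put $\theta_0=\theta_1$. The variable $S'=S_{t-1}(\theta_t)$ lies between $S_{t-1}(\theta_{t-1})$ and $I$, so it is integrable. The weights $e^{(S'-r_1-\dots-r_{t-1})/\theta_t}$, indexed by $z^{t-1}$, are $\mathcal G_t$-measurable and sum to one. Averaging (6) with these weights shows that

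$$W=e^{(S'+\ell_t-S_t(\theta_t))/\theta_t}$$

satisfies $\mathbb E[W\mid\mathcal G_t]\le1$. Since $\log W\le W-1$,

$$I\ge S_t(\theta_t)\ge S_{t-1}(\theta_{t-1})+\ell_t-\theta_t(W-1).$$

The variable $\theta_t(W-1)$ is integrable with nonpositive mean. This completes the induction, and the case $t=T$ gives the assertion. □

### 3.1 Scenario decomposition

Let $\mathcal X=\mathcal X(\omega)$ be the set of trajectories satisfying (2). The multipliers of (3) are the processes $\mu\in L_2$ with $\mathbb E[\mu_t\mid\mathcal F_t]=0$. They form the orthogonal complement of the adapted processes. We set

$$D^{na}(\mu)=\mathbb E\inf_{x\in\mathcal X}\sum_t\big(f_t(x_t)+\mu_t\cdot x_t\big),\qquad \hat D^{na}=\sup_\mu D^{na}(\mu),\qquad\Delta^{na}=V-\hat D^{na}.$$

**Proposition 3.2** *Let $x^1,\dots,x^N$ be square integrable random trajectories in $\mathcal X$ whose arithmetic mean $\bar x$ is adapted. Then*

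$$\hat D^{na}\le\mathbb E\,\frac1N\sum_{e=1}^N\sum_tf_t(x_t^e).$$

*In particular, $\Delta^{na}\ge0$.*

**Proof:** The infimum in $D^{na}(\mu)$ is at most the mean of the values at $x^1,\dots,x^N$, and $\mathbb E\,\mu_t\cdot\bar x_t=0$. The last assertion is the case $N=1$. □

### 3.2 Nodal decomposition

The multipliers of the dynamics are the adapted processes $\nu\ge0$ in $L_2$. Put

$$\lambda_t=\sum_{\tau\ge t}A_{\tau t}^{\top}\nu_\tau,\qquad\bar\lambda_t=\mathbb E[\lambda_t\mid\mathcal F_t],\qquad m_t=\inf_{x_t\in X_t}\big(f_t(x_t)-\bar\lambda_t\cdot x_t\big),$$

$$D^d(\nu)=\mathbb E\sum_t(m_t+\nu_t\cdot b_t),\qquad\hat D^d=\sup_\nu D^d(\nu),\qquad\Delta^d=V-\hat D^d.$$

For finite $\Omega$, the values $\hat D^{na}$ and $\hat D^d$ are those compared in [7]. If $D^d(\nu)>-\infty$, we define the *reduced cost*

$$R_\nu(x)=\sum_t\Big[f_t(x_t)-\bar\lambda_t\cdot x_t-m_t+\nu_t\cdot\Big(\sum_{\tau\le t}A_{t\tau}x_\tau-b_t\Big)\Big].$$

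It is nonnegative on $\mathcal X$.

**Proposition 3.3** *Let $D^d(\nu)>-\infty$. Every policy $x$ has cost $D^d(\nu)+\mathbb ER_\nu(x)$, and*

$$\hat D^{na}\ge D^d(\nu)+\mathbb E\inf_{x\in\mathcal X}R_\nu(x).$$

*Consequently, (4) holds for every problem (1)–(3).*

**Proof:** The process $\mu_t=\lambda_t-\bar\lambda_t$ is a multiplier of (3). We have $\sum_t\nu_t\cdot\sum_{\tau\le t}A_{t\tau}x_\tau=\sum_t\lambda_t\cdot x_t$, and hence

$$\sum_t\big(f_t(x_t)+\mu_t\cdot x_t\big)=R_\nu(x)+\sum_t(m_t+\nu_t\cdot b_t).$$

Taking expectations along a policy gives the first assertion. Minimizing over $\mathcal X$ before taking expectations gives the second. Since $R_\nu\ge0$, the supremum over $\nu$ yields (4). □

**Proposition 3.4** *Suppose that the integer components of $x_t$ range freely over $\mathbb Z^d$ and enter $f_t$ at most through a linear term. Then $\hat D^d$ does not exceed the optimal value of the problem without integrality. For problem (5),*

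$$\hat D^d=0,\qquad\Delta^d=V,\qquad\Delta^d-\Delta^{na}\ge\mathbb E\inf_{z\in\mathbb Z^{dT}}\sum_tc_t\big((Kz-\xi)_t\big).\tag{7}$$

**Proof:** A linear function has the same infimum on $\mathbb Z^d$ and on $\mathbb R^d$. Dropping integrality therefore leaves $D^d$ unchanged, and weak duality gives the first assertion.

In (5), the choice $y=0$, $z=K^{-1}\xi$ has cost zero, so $\hat D^d\le0$. On the other hand, $D^d(0)=0$ and $R_0=\sum_tc_t(y_t)$. It remains to apply Proposition 3.3. □

## 4 Scenario versus nodal decomposition for separable convex costs

Call $c:\mathbb R\to[0,\infty]$ *admissible* if it is convex and lower semicontinuous, $c(0)=0$, all its sublevel sets are bounded, and one of them has length at least one. Let $\Phi(\varepsilon)$ be the length of $\{c\le\varepsilon\}$, and define

$$a=\min\{\varepsilon\ge0:\Phi(\varepsilon)\ge1\},\qquad u=\int_0^a(1-\Phi(\varepsilon))\,d\varepsilon.$$

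These are the supremum and the mean, over $s\in[0,1]$, of the rounding loss $\min_{z\in\mathbb Z}c(z+s)$. We call $a$ the *largest rounding loss*. We also use

$$Z(\theta)=\int_{\mathbb R}e^{-c(y)/\theta}dy=\frac1\theta\int_0^\infty e^{-\varepsilon/\theta}\Phi(\varepsilon)\,d\varepsilon.\tag{8}$$

**Lemma 4.1** *Let $c$ be admissible, and let the law of $\eta$ have discrepancy at most $\delta$. For all $s\in\mathbb R$ and $\theta>0$,*

$$\mathbb E\sum_{z\in\mathbb Z}e^{-c(z+s-\eta)/\theta}\le Z(\theta)+\delta,\qquad\mathbb E\min_{z\in\mathbb Z}c(z+s-\eta)\le u+\delta a.$$

**Proof:** Let $N(\varepsilon)$ count the integers $z$ with $c(z+s-\eta)\le\varepsilon$. Split the interval $\{c\le\varepsilon\}$ into half-open intervals of length one and a remainder of length less than one. Each unit interval contributes exactly one point, so $\mathbb EN(\varepsilon)\le\Phi(\varepsilon)+\delta$. The sum in the lemma equals $\theta^{-1}\int_0^\infty e^{-\varepsilon/\theta}N(\varepsilon)\,d\varepsilon$, which gives the first inequality.

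The probability of $N(\varepsilon)=0$ is at most $1-\Phi(\varepsilon)+\delta$ for $\varepsilon<a$, and it is zero for $\varepsilon\ge a$. Integration over $\varepsilon$ gives the second inequality. □

The next estimate is the source of the factor in the main result.

**Lemma 4.2** *Let $c$ be admissible with $a>0$, and let $\theta=va$ with $0<v<1$. Then*

$$\theta\,(1-Z(\theta))\ge2v(1-v)\,u.$$

**Proof:** Since $c$ is convex, $\Phi$ is finite and concave on $[0,\infty)$. Thus $g=1-\Phi$ is convex, and $g(a)=0$ by continuity. It follows that $q(\varepsilon)=g(\varepsilon)/(a-\varepsilon)$ is nonincreasing on $[0,\infty)\setminus\{a\}$.

Put $\rho=2v(1-v)$ and

$$\psi(\varepsilon)=(a-\varepsilon)\big(e^{-\varepsilon/\theta}-\rho\,\mathbf 1_{[0,a]}(\varepsilon)\big).$$

Then $\int_0^\infty\psi=a\theta-\theta^2-\rho a^2/2=0$. The function $\psi$ is nonnegative to the left of $\varepsilon_0=\min\{a,\theta\log(1/\rho)\}$ and nonpositive to the right of it. Choose $q_0$ between the one-sided limits of $q$ at $\varepsilon_0$. Then $(q-q_0)\psi\ge0$ almost everywhere, and (8) yields

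$$\theta(1-Z(\theta))-\rho u=\int_0^\infty q\psi=\int_0^\infty(q-q_0)\psi\ge0.\qquad\square$$

We can now compare the two gaps.

**Theorem 4.3** *In problem (5), let $c_t(y)=\sum_{i=1}^dc_{ti}(y_i)$ with admissible, $\mathcal G_t$-measurable functions $c_{ti}$. Assume that their largest rounding losses $a_{ti}$ are positive and integrable, and that for a constant $\kappa\ge1$*

$$a_{ti}\le\kappa\,a_{\tau j}\quad\text{almost surely, for all }\tau\le t\text{ and all }i,j.\tag{9}$$

*If the noise has discrepancy at most $\delta$, then*

$$\Delta^{na}\le\frac{1+\kappa^2}{(1+\kappa)^2}\,\Delta^d+\frac32\,\delta\sum_{t,i}\mathbb Ea_{ti}.$$

*In particular, $\Delta^{na}\le\frac12\Delta^d$ if $\kappa=1$ and the noise is equidistributed.*

**Proof:** Let $u_{ti}$ be the mean rounding loss of $c_{ti}$, and put

$$U=\sum_{t,i}\mathbb Eu_{ti},\qquad\bar a=\sum_{t,i}\mathbb Ea_{ti},\qquad\rho=\frac{2\kappa}{(1+\kappa)^2}.$$

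First we estimate $V$ by successive rounding. Given $z^{t-1}$, two values of $z_{ti}$ place $y_{ti}$ in $[-1,1)$. Take the cheaper one, and the smaller one in case of a tie. By convexity, this choice minimizes $c_{ti}(y_{ti})$ over $z_{ti}\in\mathbb Z$. The resulting process is adapted, and it is square integrable because $y$ is bounded. Lemma 4.1, applied conditionally on $\mathcal G_{ti}$, gives

$$V\le U+\delta\bar a.\tag{10}$$

Next we apply Lemma 3.1 to $r_t(z^t)=c_t((Kz-\xi)_t)$. The infimum $I$ is integrable by (10). Choose

$$\theta_t=\frac{\kappa}{1+\kappa}\min_{\tau\le t,\;j}a_{\tau j}.$$

These variables are positive, integrable, $\mathcal G_t$-measurable and nonincreasing in $t$. By (9), the ratio $v=\theta_t/a_{ti}$ lies in $[1/(1+\kappa),\,\kappa/(1+\kappa)]$. Hence $2v(1-v)\ge\rho$.

Fix $z^{t-1}$. The sum in (6) is a product of $d$ sums $\Sigma_i$, one for each component. The factor $\Sigma_i$ is measurable with respect to $\mathcal G_t\vee\sigma(\xi_{ti})$. Lemmas 4.1 and 4.2 give

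$$\mathbb E[\Sigma_i\mid\mathcal G_{ti}]\le1-\frac{\rho u_{ti}}{\theta_t}+\delta\le\exp\Big(-\frac{\rho u_{ti}-\delta\theta_t}{\theta_t}\Big).$$

The right-hand side is $\mathcal G_t$-measurable. Conditioning successively for $i=d,\dots,1$, we obtain (6) with $\ell_t=\sum_i(\rho u_{ti}-\delta\theta_t)$. Since $\theta_t\le a_{ti}$,

$$\mathbb EI\ge\rho U-\delta\bar a.\tag{11}$$

Relations (7), (10) and (11) imply $\Delta^d-\Delta^{na}\ge\rho\Delta^d-(1+\rho)\delta\bar a$. The assertion follows because $\rho\le1/2$ and $1-\rho=(1+\kappa^2)/(1+\kappa)^2$. □

The factor does not depend on $T$, $d$ or $K$. Condition (9) holds with $\kappa=1$ if all components have the same cost function, possibly discounted over time. For integer linear programs, the error term can be absorbed into the factor.

**Corollary 4.4** *Consider the problem of minimizing $\mathbb E\,g\cdot z$ over adapted integer processes with $Kz\ge\xi$. Let $g$ and $K$ be deterministic. Assume that $w=K^{-\top}g$ is positive and satisfies $w_{ti}\le\kappa w_{\tau j}$ for all $\tau\le t$ and all $i,j$. If the noise has discrepancy at most $\delta$, then*

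$$\Delta^{na}\le\Big(\frac{1+\kappa^2}{(1+\kappa)^2}+3\delta\Big)\Delta^d.$$

**Proof:** We have $D^d(w)=\mathbb E\,w\cdot\xi$, which is the cost of the real solution $z=K^{-1}\xi$. By Proposition 3.4, the multiplier $w$ is optimal. Its reduced cost is $w\cdot(Kz-\xi)$.

This is the cost in (5) for the functions $c_{ti}(y)=w_{ti}y$ with domain $[0,\infty)$. For these functions $a_{ti}=w_{ti}$ and $U=\bar a/2$. Proposition 3.3, (10) and (11) give

$$\Delta^d\le(\tfrac12+\delta)\bar a,\qquad\Delta^d-\Delta^{na}\ge(\tfrac\rho2-\delta)\bar a.$$

If $\rho\ge2\delta$, use $(\rho-2\delta)/(1+2\delta)\ge\rho-3\delta$. Otherwise the assertion follows from (4). □

For finite $\Omega$, both results remain true with compact sets $X_t$, as required in [7]. It suffices to restrict the variables to a box with integer vertices that contains the real solution and the rounding policy. Then $\hat D^d$ is unchanged, (10) remains valid, and $I$ can only increase. A deterministic first stage is obtained by prepending a stage without decisions.

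## 5 Scenario versus nodal decomposition in the worst case

We now fix a stage cost $c:\mathbb R^d\to[0,\infty]$, which need not be convex or separable. We make the following assumption.

**(C)** The domain $C$ of $c$ is closed and convex, and it contains a cube $C_0=q+[0,3]^d$. The function $c$ is continuous on $C$, $c(0)=0$, and $c(y)\ge\alpha|y|-\beta$ for some constants $\alpha>0$ and $\beta$.

Put $M=\max_{C_0}c$ and $Z(\theta)=\int_{\mathbb R^d}e^{-c/\theta}$, and define

$$u(c)=\int_{[0,1]^d}\min_{z\in\mathbb Z^d}c(z+s)\,ds,\qquad\ell(c)=\sup_{\theta>0}\big(-\theta\log Z(\theta)\big).$$

Letting $\theta\to0$ shows that $\ell(c)\ge0$.

**Theorem 5.1** *Let $c$ satisfy (C) with $u(c)>0$, and consider problem (5) with equidistributed noise.*

*(1) If $c_t=w_tc$ with constants $w_1\ge\dots\ge w_T>0$, then*

$$\Delta^d=u(c)\sum_tw_t\qquad\text{and}\qquad\Delta^{na}\le\Big(1-\frac{\ell(c)}{u(c)}\Big)\Delta^d.$$

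*(2) For $c_t=c$, the supremum of $\Delta^{na}/\Delta^d$ over all horizons and all deterministic $K$ equals $1-\ell(c)/u(c)$.*

**Proof of (1):** Along any policy, equidistribution gives $\mathbb E[c(y_t)\mid\mathcal G_t]\ge u(c)$. Equality holds if each $z_t$ is the first minimizer of $c(y_t)$ in a fixed enumeration of $\mathbb Z^d$. This choice is a policy, since $c(y_t)\le M$ keeps $y_t$ bounded. Together with (7), this proves the formula for $\Delta^d$.

For any $\theta>0$, condition (6) holds with equality for $r_t=w_tc(y_t)$, $\theta_t=w_t\theta$ and $\ell_t=-w_t\theta\log Z(\theta)$. Lemma 3.1 and (7) give $\Delta^d-\Delta^{na}\ge\ell(c)\sum_tw_t$. In particular, $\ell(c)\le u(c)$. □

Part (2) must exclude every multiplier $\mu$, so cheap trajectories in hindsight are not enough. In view of Proposition 3.2, we need cheap trajectories whose mean is adapted. Two lemmas prepare the construction.

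**Lemma 5.2** *For every $\gamma>\ell(c)$ there is a $k$ such that the bounded open set*

$$O=\Big\{y\in(\operatorname{int}C)^k:\sum_{t=1}^kc(y_t)<k\gamma\Big\}$$

*has volume greater than two.*

**Proof:** Let $m(\theta)$ be the mean of $c$ under the density $e^{-c/\theta}/Z(\theta)$. It is continuous in $\theta$. It tends to zero as $\theta\to0$, because every set $\{c<\varepsilon\}$ has positive volume.

We claim that some $\theta$ satisfies $m(\theta)<\gamma$ and $h:=\log Z(\theta)+m(\theta)/\theta>0$. Fix $\gamma'\in(\ell(c),\gamma)$. If $m(\theta)=\gamma'$ for some $\theta$, then $\theta h\ge\gamma'-\ell(c)>0$. Otherwise $m<\gamma'$ everywhere, and we take $\theta$ so large that $Z(\theta)\ge3^de^{-M/\theta}>1$.

Choose $0<\varepsilon<\min\{\gamma-m(\theta),\theta h\}$. Consider the points of $(\operatorname{int}C)^k$ with $|k^{-1}\sum_tc(y_t)-m(\theta)|<\varepsilon$. They belong to $O$. By the law of large numbers, they have probability at least $1/2$ under the product density when $k$ is large. That density is at most $e^{-k(h-\varepsilon/\theta)}$ at these points. Hence the volume of $O$ tends to infinity with $k$. □

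Given a prime $p$, associate with $Y\in\mathbb Z^{dn}$ the *cell* $(Y+[0,1]^{dn})/p$. Let $\hat c(Y)$ be the supremum of $\sum_{t=1}^nc(y_t)$ over this cell. Block structure refers to blocks of size $d\times d$.

**Lemma 5.3** *For every $\gamma>\ell(c)$ there are a prime $p$, a number $n$, and a strictly lower block triangular integer matrix $H$ of order $dn$ with the following property. In each of the $p^{dn}$ cosets $\Gamma$ of $\Lambda=(pI+H)\mathbb Z^{dn}$ in $\mathbb Z^{dn}$ one can choose a point $\sigma(\Gamma)$ so that*

$$p^{-dn}\sum_\Gamma\hat c(\sigma(\Gamma))\le n\gamma.$$

**Proof:** Choose $\gamma_0>\ell(c)$ and $\varepsilon>0$ with $\gamma_0+2\varepsilon M\le\gamma$. Take $k$ and $O$ from Lemma 5.2 for $\gamma_0$. Let $\mathcal A\subset\mathbb Z^{dk}$ consist of the points whose cells lie in $O$. Since $O$ is open and bounded, we can fix a prime $p$ so large that $|\mathcal A|\ge2p^{dk}$ and any two points of $\mathcal A$ differ by less than $p^2$ in each coordinate.

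Let $\mathcal B\subset\mathbb Z^d$ be a product of $d$ sets of $2p$ consecutive integers, with all cells contained in $C_0$. Choose $j$ with $2^{-dj}(2kp^{dk}+1)\le\varepsilon$. Then choose $m$ such that $n=j+mk$ satisfies $j\le\varepsilon n$. On $\mathcal C=\mathcal B^j\times\mathcal A^m$ we have

$$\hat c\le jM+mk\gamma_0\le n(\gamma_0+\varepsilon M).\tag{12}$$

Draw the entries of $H$ below the block diagonal independently and uniformly from $\{0,\dots,p-1\}$. Independently, draw two independent uniform points $Y,Y'$ of $\mathcal C$. We estimate the probability that $Y-Y'\in\Lambda$.

Fix $Y\ne Y'$, and let $t$ be the first stage at which they differ. Solve $(pI+H)v=Y-Y'$ stage by stage. We obtain $v_\tau=0$ for $\tau<t$ and $v_t=(Y_t-Y_t')/p$. If $v_t$ is integral, it is nonzero modulo $p$, because $0<|v_t|_\infty<p$. For $s>t$, the vector $H_{st}v_t$ is then uniform modulo $p$, given the earlier block rows and the other blocks of row $s$. Hence $v_s$ is integral with conditional probability $p^{-d}$ whenever its predecessors are integral.

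Let $E_t$ be the event that $Y$ and $Y'$ first differ at stage $t$ and that $Y_t\equiv Y_t'$ modulo $p$. We have shown that

$$p^{dn}\Pr(Y-Y'\in\Lambda)=\sum_{t=1}^np^{dt}\Pr(E_t)+p^{dn}\Pr(Y=Y').\tag{13}$$

The terms on the right are estimated as follows.

- For $t\le j$, the term equals $2^{-d(t-1)}(1-2^{-d})$. These terms sum to at most one.
- For $j+ik<t\le j+(i+1)k$ with $0\le i<m$, we have $\Pr(E_t)\le(2p)^{-dj}(2p^{dk})^{-i}$. The term is at most $2^{-dj-i}p^{dk}$, and these terms sum to at most $2^{-dj}\,2kp^{dk}$.
- The last term is at most $2^{-dj}$.

Thus (13) is at most $1+\varepsilon$. Fix an $H$ for which the same bound holds when only $Y$ and $Y'$ are random. By the Cauchy–Schwarz inequality, $\mathcal C$ meets at least $p^{dn}/(1+\varepsilon)\ge(1-\varepsilon)p^{dn}$ cosets. In these cosets choose $\sigma(\Gamma)\in\mathcal C$.

By triangularity, every coset meets $\mathcal B^n$, where $\hat c\le nM$. Choose such a point in each remaining coset. By (12), the average of $\hat c$ is at most $n(\gamma_0+2\varepsilon M)\le n\gamma$. □

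**Proof of Theorem 5.1(2):** Fix $\gamma>\ell(c)$, and take $p,n,H,\sigma$ from Lemma 5.3. Let $T=(p-1)n+Jn$ with a large integer $J$.

In the first $(p-1)n$ stages we set $y_t=z_t-\xi_t$. Divide these stages into $n$ groups of $p-1$ stages. Let $s\in\mathbb Z^{dn}$ list the sums of the decisions $z_t$ over the groups. The remaining stages form $J$ consecutive segments of length $n$. On segment $l$ the dynamics are

$$y^{[l]}=z^{[l]}+\frac1p\big(Hz^{[l]}+s\big)-\xi^{[l]}.$$

This defines a deterministic unit lower triangular matrix $K$.

For each $e\in\{0,\dots,p-1\}^{dn}$ we construct a trajectory $x^e$. Choose deterministic vectors $\beta_t(e)\in\{0,1\}^d$ whose group sums form $e$. In the initial stages put

$$z_t=\lceil\xi_t+q\rceil+\beta_t(e).$$

Then $y_t\in C_0$, and $s=s^0+e$ with an integer vector $s^0$ that does not depend on $e$.

On segment $l$, write $-p\xi^{[l]}=N^l+\varphi^l$, where $N^l$ is integral and $\varphi^l\in[0,1)^{dn}$. Let $\Gamma^l_e=s^0+e+N^l+\Lambda$, and define the integer vector $z^{[l]}$ by

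$$(pI+H)z^{[l]}+s^0+e+N^l=\sigma(\Gamma^l_e).$$

The output $y^{[l]}=(\sigma(\Gamma^l_e)+\varphi^l)/p$ lies in the cell of $\sigma(\Gamma^l_e)$.

The vectors $e$ form a complete system of representatives modulo $\Lambda$. Hence, for every $\omega$ and $l$, the coset $\Gamma^l_e$ runs through all cosets exactly once. This has two consequences.

First, the mean cost of the trajectories $x^e$ is at most $(p-1)nM+Jn\gamma$. Second, their mean output on segment $l$ is $(\bar\sigma+\varphi^l)/p$, where $\bar\sigma=p^{-dn}\sum_\Gamma\sigma(\Gamma)$ is deterministic. Each component of $\varphi^l$ depends only on the corresponding component of $\xi$, so this mean is adapted. The mean output in the initial stages is adapted as well. Therefore $\bar z=K^{-1}(\bar y+\xi)$ is adapted.

All outputs are bounded, so the trajectories are square integrable. Proposition 3.2 gives

$$\hat D^{na}\le(p-1)nM+Jn\gamma\le T\Big(\gamma+\frac{(p-1)M}{J}\Big).\tag{14}$$

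By part (1), $V=\Delta^d=Tu(c)$. Letting $J\to\infty$ and then $\gamma\downarrow\ell(c)$ completes the proof. □

**Corollary 5.4** *Consider problem (5) with equidistributed noise.*

*(1) For every $\kappa\ge1$, the factor $(1+\kappa^2)/(1+\kappa)^2$ in Theorem 4.3 is best possible, already for $d=2$ and deterministic costs and dynamics.*

*(2) For the stage cost $\sum_iy_i$ with domain $\mathbb R^d_+$, the supremum of $\Delta^{na}/\Delta^d$ is $1-2/e\approx0.264$.*

*(3) For the stage cost $|y|^2$, the supremum is $1-6/(\pi e)\approx0.297$.*

**Proof:** For $0<\eta<1$, let $c_\eta(y)=\max\{0,y-1+\eta\}/\eta$ with domain $[0,\infty)$. This function is admissible, with $a=1$, $u=\eta/2$ and $Z(\theta)=1-\eta+\eta\theta$.

The cost $c(y)=c_\eta(y_1)+\kappa c_\eta(y_2)$ satisfies (C) and (9), and $u(c)=(1+\kappa)\eta/2$. Values $\theta>\kappa$ do not contribute to $\ell(c)$. As $\eta\to0$,

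$$\begin{aligned}\ell(c)&=\sup_{0<\theta\le\kappa}-\theta\Big[\log\big(1-\eta(1-\theta)\big)+\log\big(1-\eta(1-\theta/\kappa)\big)\Big]\\&=\eta\max_{0<\theta\le\kappa}\theta\big(2-\theta-\theta/\kappa\big)+O(\eta^2)=\frac{\eta\kappa}{1+\kappa}+O(\eta^2).\end{aligned}$$

Thus $\ell(c)/u(c)\to2\kappa/(1+\kappa)^2$, and (1) follows from Theorem 5.1.

In (2) we have $u(c)=d/2$ and $Z(\theta)=\theta^d$, so $\ell(c)=d/e$. In (3) we have $u(c)=d/12$ and $Z(\theta)=(\pi\theta)^{d/2}$, so $\ell(c)=d/(2\pi e)$. □

Restricting to finite trees with small discrepancy does not lower these constants. Indeed, (14) holds for every noise process. Let the $\xi_t$ be independent and uniform on $\{0,1/L,\dots,(L-1)/L\}^d$, where $p$ divides $L$. The entries of $K$ are multiples of $1/p$, so $V/T$ is a Riemann sum for $u(c)$. The integrand is bounded and almost everywhere continuous. Hence $V/T\to u(c)$ as $L\to\infty$.

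Part (1) of the corollary, with $\kappa\to\infty$, shows that condition (9) cannot simply be omitted. The same is true of the discrepancy term.

**Example 5.5** Let $d=1$ and $c_t(y)=y$ with domain $[0,\infty)$, so that $\kappa=1$. Let $\eta$ be uniform on $\{0,1/2\}$ and revealed at stage two. Put $y_1=z_1$ and $y_t=z_t+z_1/2-\eta$ for $t\ge2$.

Every choice of $z_1$ forces $y_t\ge1/2$ for all $t\ge2$ in one of the two scenarios. Hence $\Delta^d=V\ge(T-1)/4$.

For $\eta=1/2$, take twice the trajectory with $z_1=1$. For $\eta=0$, take the trajectories with $z_1=0$ and $z_1=2$. Complete each of them so that $y_t=0$ for $t\ge2$. Their mean is adapted, and Proposition 3.2 gives $\hat D^{na}\le1$. Therefore $\Delta^{na}/\Delta^d\to1$ as $T\to\infty$.

## 6 Systems with linear state equations

The triangular form can also arise in the reduced cost of a problem that is stated differently. Consider

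$$\min\ \mathbb E\sum_{t=1}^Ts_t^\top Qs_t\quad\text{subject to}\quad s_t-As_{t-1}-Bz_t=\eta_t,\quad z_t\in\mathbb Z,\quad\text{and (3)},\tag{15}$$

where $s_0=0$ and $\eta$ is adapted and square integrable. The matrices $A,Q$ and the vector $B$ are deterministic. We assume that $Q$ is positive semidefinite and $B^\top QB>0$.

We recall the Riccati identity. For a positive semidefinite matrix $P$, define $\Psi(P)$ by

$$v^\top\Psi(P)v=\min_{e\in\mathbb R}(Av+Be)^\top P(Av+Be).$$

Put $P_{T+1}=0$ and

$$P_t=Q+\Psi(P_{t+1}),\qquad w_t=B^\top P_tB,\qquad k_t=A^\top P_tB/w_t.$$

The map $\Psi$ is monotone, so $P_t\succeq P_{t+1}$ by backward induction. Hence $w_1\ge\dots\ge w_T>0$. If $v_0=0$ and $v_t=Av_{t-1}+Be_t$, completing the square gives

$$v_t^\top P_tv_t=w_t(e_t+k_t^\top v_{t-1})^2+v_{t-1}^\top\Psi(P_t)v_{t-1}.$$

Summation over $t$ yields

$$\sum_tv_t^\top Qv_t=\sum_tw_t(Ke)_t^2,\qquad K_{tt}=1,\quad K_{t\tau}=k_t^\top A^{t-1-\tau}B\ \ (\tau<t).\tag{16}$$

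In particular, the objective of (15) is strongly convex in $z$. The problem without integrality therefore has a unique solution $(z^*,s^*)$.

**Theorem 6.1** *Assume that, for every $t$, the conditional law of $z^*_t$ given $\mathcal F_{t-1}$ has discrepancy at most $\delta$ almost surely. Then the gaps of problem (15) satisfy*

$$\Delta^{na}\le\Big(1-\frac6{\pi e}+5\delta\Big)\Delta^d.$$

**Proof:** The multipliers of the state equations are free in sign. Define $\nu_{T+1}=0$ and

$$\nu_t=2Qs^*_t+A^\top\mathbb E[\nu_{t+1}\mid\mathcal F_t].$$

The derivative of the objective at $z^*$ in an adapted direction $e$ is $\mathbb E\sum_te_tB^\top\nu_t$. Optimality gives $B^\top\nu_t=0$. Thus $\bar\lambda_t$ has $z$-component zero and $s$-component $2Qs^*_t$. It follows that

$$D^d(\nu)=\mathbb E\sum_ts_t^{*\top}Qs^*_t,\qquad R_\nu=\sum_t(s_t-s^*_t)^\top Q(s_t-s^*_t)\quad\text{on }\mathcal X.$$

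By Proposition 3.4, $\nu$ is optimal. By (16), $R_\nu=\sum_tw_t(Kz-\xi)_t^2$ with $\xi=Kz^*$. The difference $\xi_t-z^*_t$ is $\mathcal F_{t-1}$-measurable, so $\xi$ has discrepancy at most $\delta$ for $\mathcal G_t=\mathcal F_{t-1}$.

The function $y^2$ has $a=1/4$, $u=1/12$ and $Z(\theta)=\sqrt{\pi\theta}$. Proposition 3.3, successive rounding and Lemma 4.1 give

$$\Delta^d\le\frac{1+3\delta}{12}\sum_tw_t.$$

Now apply Lemmas 3.1 and 4.1 with $\theta_t=w_t/(\pi e)$ and $\ell_t=-\theta_t\log(e^{-1/2}+\delta)$. Proposition 3.3 yields

$$\Delta^d-\Delta^{na}\ge\frac{1-2\sqrt e\,\delta}{2\pi e}\sum_tw_t.$$

If $2\sqrt e\,\delta\le1$, the assertion follows from

$$\frac6{\pi e}\cdot\frac{1-2\sqrt e\,\delta}{1+3\delta}\ge\frac6{\pi e}\big(1-(2\sqrt e+3)\delta\big)\ge\frac6{\pi e}-5\delta.$$

Otherwise it follows from (4). □
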